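# SLOW-RAMP PPM: COMPRESSIVE SAMPLING NEAR THE INFORMATION RATE AND THE KAKEYA PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pulse-position-modulation (PPM) converter records times at which its input meets a reference ramp, so its measurement matrix depends on the signal. We ask how slow the ramp can be when the signal has $s$ on-grid Fourier terms in a window of $N$ Nyquist periods. We randomize the slope, and trigger on the time the input spends between two close parallel ramps. With ideal comparators, $K=O(s\log^2(2s)\log^2N)$ ramps of slope at most $K/N\le1/2$ then suffice. For each fixed continuous input within range, with probability $0.9$, they give a restricted isometry and a near-best $s$-term approximation.

For references independent of the input, constant noise gain and $N^\epsilon\le s\le N^{1-\epsilon}$, we prove that $K=\Omega(s\log^2N)$ is necessary. A fixed slope, or the first-crossing rule, raises this to about $\sqrt{sN}$. Finally, for $s=N^\alpha$ with $1/2\le\alpha<1$, we consider $k$ equally spaced slopes, with the input readable in a thin band around the ramp. We express the optimal exponent of $K$ through the $k$th arithmetic Kakeya exponent. It approaches that of $s$ as $k\to\infty$ if and only if the arithmetic Kakeya conjecture holds.

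***Index Terms*—** Time encoding, signal-dependent sampling, restricted isometry, slew rate, Kakeya sets

## 1. INTRODUCTION

Yenduri, Gilbert, Flynn and Naraghi [1] turned the PPM converter of [2] into a compressive sampler by starting its ramps at random times. They note that the resulting matrix depends on the signal and need not have the restricted isometry property (RIP), and their analysis assumes a random input phase. Moreover, each ramp in their simulations sweeps the full range in less than one Nyquist period. Conversions are infrequent, but the reference moves as fast as the signal. We ask whether the reference can also run near the information rate, with a guarantee for every input.

Existing theories of time encoding and threshold sampling largely work within nonuniform sampling theory or a prescribed shift-invariant space [3, 4, 5]. Sparse recovery from zero crossings was proposed in [6]. The random demodulator has an RIP, but needs a waveform that switches at the Nyquist rate [7]. We know of no earlier worst-case guarantee with both a near-linear number of crossings and a correspondingly slow reference.

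Theorem 1 gives such a guarantee after two changes to the converter: a random slope and a dwell-time trigger. Theorem 5 shows that, at polynomial sparsity, neither the fixed slope nor the first-crossing rule of [1] can be kept. Theorem 6 gives the exact exponent for equally spaced slopes when $s\ge\sqrt N$.

The geometric ideas come from the hunter and rabbit game. Adler et al. [8] introduced a hunter with random speed and a rabbit with heavy-tailed jumps. Babichenko et al. [9] related these strategies to Cauchy walks and Kakeya sets, and the underlying overlap estimate goes back to Córdoba [10]. Here the ramp is the hunter and the input is the rabbit. Our contribution is to turn a hunter into an almost uniform sampler, and a rabbit into a sparse bandlimited signal that hides other tones. We also use a theorem of Green and Ruzsa [11] on unions of progressions.

## 2. HARDWARE DESIGN

Time is measured in Nyquist periods and runs over $[0,N)$. A *signal* is a sum
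$$x(t)=\sum_{|f|\le N/2}X_fe^{2\pi ift/N}$$
over integers $f$. We write $\|x\|_2=\|X\|_2$, and call $x$ *$s$-sparse* if at most $s$ coefficients are nonzero. The *input* is $z=x+\xi$, where $x$ is real, the noise $\xi$ is real and continuous, and $|z|\le1$. Put $\eta=\sup|\xi|$. The input is fixed before the converter draws its randomness. Logarithms are natural.

For a positive integer $K$, put $T=N/K$ and $a=1/T$. A **converter of speed $K$** draws a reference $r$ independently of the input. The reference is $a$-Lipschitz between breakpoints, which are at least $T$ apart and at which it may jump. The converter observes
$$Y(t)=\max\{-a,\min\{a,\,z(t)-r(t)\}\},\qquad 0\le t<N,$$
and computes an estimate $\tilde x$ from $Y$ and its own randomness by any measurable rule. This observation determines the output of every comparator whose threshold lies strictly within $a$ of the reference. The converter is **$(s,\kappa)$-stable** if, for each input with $x$ being $s$-sparse and $|x|\le1$,
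$$\Pr(\|\tilde x-x\|_2\le\kappa\eta)\ge2/3 .$$

We single out two subclasses.

- A converter *uses the slopes $V$*, for a fixed set $V\subset[-a,a]$, if between consecutive breakpoints the part of its reference with $|r|<1$ lies on one line with slope in $V$.
- A *first-crossing converter* draws at most $K$ arming times along with $r$. For each, it keeps only the sign of $z-r$ at that time and the first later time at which the sign changes.

The regular and rand PPM of [1], with ramps lasting $L$ Nyquist periods, are one-slope first-crossing converters of speed $\lceil2N/L\rceil$.

**The random-slope PPM.** Let $T\ge2$, let $\theta$ be a sufficiently small absolute constant, and put
$$w=\theta^2a,\qquad \Lambda=1+\log\frac{T}{2\theta^2}.$$
Divide the window into $K$ frames of length $T$. In frame $i$, draw independently $b_i\sim\text{Uniform}[-3,1]$, $v_i\sim\text{Uniform}[0,a]$ and an exponential variable $E_i$ of mean one. The reference is
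$$r(t)=b_i+v_i\,(t-(i-1)T).$$

Two comparators test whether the input *dwells* at $t$, meaning $r(t)<z(t)<r(t)+w$. An integrator accumulates the dwell time $D(t)$ from the start of the frame. It fires at the first time $\sigma_i$, if any, at which $D=\theta\Lambda E_i$. Let $t_i$ be the next time the input meets either ramp. The sample is *kept* if $t_i$ lies in the frame and $t_i\le\sigma_i+\theta$. The value of that ramp at $t_i$ is then exactly $z(t_i)$.

This is a converter of speed $K$, and it makes at most one conversion per frame.

## 3. RECONSTRUCTION ALGORITHMS

### 3.1. The measurement matrix

Put $m=\theta K/(4\Lambda)$. For the kept samples, define
$$B_{if}=m^{-1/2}e^{2\pi ift_i/N},\qquad y_i=m^{-1/2}z(t_i).$$

We compare $B$ with ordinary random sampling. Let $\Sigma$ be the set of complex $3s$-sparse signals of unit norm, and let $U_j$ be independent and uniform on $[0,N)$. Define $m_0=m_0(s,N)$ as the least integer $n\ge\theta^{-2}$ with
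$$\mathbb E\sup_{h\in\Sigma}\Big|\frac1n\sum_{j\le n}|h(U_j)|^2-1\Big|\le\theta. \tag{1}$$
By [12, Theorem 1.1], for small $\delta$ and $n\ge C\delta^{-2}s\log(eN)\log^2(3s/\delta)$, this supremum is $O(\delta)$ except with probability $2e^{-\delta^2n/(3s)}$. It never exceeds $3s$. Hence
$$m_0=O\big(s\log^2(2s)\log N\big). \tag{2}$$

### 3.2. ALGORITHM 1

The decoder is iterative hard thresholding [13], which is also the main loop in [1]. Write $[Z]_s$ for the vector that keeps the $s$ largest entries of $Z$.

> **INPUT:** $N$, $s$, and the kept pairs $(t_i,y_i)$.
>
> **OUTPUT:** an $s$-sparse estimate of $X$.
>
> $X^{(0)}=0$
>
> For $n=0,1,\dots$: $\quad X^{(n+1)}=[X^{(n)}+B^*(y-BX^{(n)})]_s$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose $K\le N/2$ and*
$$K\ge Cm_0\log(N/K).$$
*For each input, with probability at least $0.9$, the matrix of the random-slope PPM satisfies*
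$$\tfrac34\|Z\|_2^2\le\|BZ\|_2^2\le\tfrac54\|Z\|_2^2\quad\text{for all $3s$-sparse }Z, \tag{3}$$
*and, for every $n$,*
$$\|X-X^{(n)}\|_2\le2^{-n}\|X\|_2+C\big(\|X-[X]_s\|_2+\eta\big). \tag{4}$$
*The expected number of kept samples is at most $m=O(K/\log(N/K))$.*

By (2), a speed $K=O(s\log^2(2s)\log^2N)$ suffices whenever this is at most $N/2$. Taking a limit point of the iterates gives an $(s,C)$-stable converter. No assumption is made on the phases, on the location of the support, or on the dynamic range.

### 3.3. Analysis of ALGORITHM 1

The first lemma says that the trigger time is almost uniform, whatever the input. Its proof adapts the second-moment estimate of [8, 9, 10].

**Lemma 2.** *Let $g(t)\,dt$ be the probability that a kept sample is triggered in $dt$, and put $\mu=m/N$. Then $g\le\mu$ everywhere, and $g\ge(1-4\theta)\mu$ outside the last $\theta$ time units of each frame.*

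*Proof:* Fix a frame and put $\lambda=1/(\theta\Lambda)$. Given $(b,v)$, the trigger time has density
$$\lambda\,\mathbf 1[\text{dwell at }t]\,e^{-\lambda D(t)}.$$
For each $v$, the input dwells at $t$ for an interval of offsets $b$ that has length $w$ and lies in $[-3,1]$. So dwelling at $t$ has probability $w/4$, and conditionally on it $v$ is still uniform. Since $\lambda w/4=\mu$, the upper bound follows.

Condition on dwelling at $t$. Dwelling at another time $t'$ in the frame forces
$$|z(t')-z(t)-v(t'-t)|<w,$$
which has probability at most $2\theta^2/|t-t'|$. The conditional mean of $\lambda D(t)$ is therefore at most
$$\lambda\int_0^T\min(1,2\theta^2/u)\,du=2\theta .$$
If $t+\theta$ is in the frame, the conditional probability of dwelling there is also at most $2\theta$. When the input does not dwell at $t+\theta$, continuity gives a crossing in $(t,t+\theta]$, and the sample is kept. The lower bound now follows from $e^{-u}\ge1-u$. ∎

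**Lemma 3.** *Let $\sigma_1,\dots,\sigma_K$ be independent random points of $[0,N)$, each possibly absent. Suppose their densities sum to $g\le m/N$ for some $m\ge m_0$. Then*
$$\mathbb E\sup_{h\in\Sigma}\Big|\sum_i|h(\sigma_i)|^2-\int g|h|^2\Big|\le20\theta m .$$

*Proof:* We use symmetrization and Le Cam's Poissonization argument. For a random collection $\Pi$ of points, put
$$\mathrm{Rad}(\Pi)=\mathbb E\sup_{h\in\Sigma}\Big|\sum_{p\in\Pi}\pm|h(p)|^2\Big|,$$
with independent random signs. The quantity to be bounded is at most $2\,\mathrm{Rad}(\sigma)$. By Jensen's inequality, adding points cannot decrease $\mathrm{Rad}$.

Replace each $\sigma_i$ by a Poisson(1) number of independent copies. This gives a Poisson process $\Pi$ of intensity $g$. Keep only the first copy when there is one, and average over its presence inside the supremum. We obtain $(1-1/e)\,\mathrm{Rad}(\sigma)\le\mathrm{Rad}(\Pi)$.

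Enlarge $\Pi$ to a Poisson process of constant intensity $m/N$. Its points are uniform, and their number has mean $m$. Split them into groups of $m_0$, completing the last group with fresh points. The expected number of groups is at most $2m/m_0$. By (1) and desymmetrization, each group contributes at most $2\theta m_0+\sqrt{m_0}\le3\theta m_0$. Thus $\mathrm{Rad}(\Pi)\le6\theta m$, and $12/(1-1/e)<20$. ∎

*Proof of Theorem 1:* Since $\Lambda=O(\log T)$, the hypothesis gives $m\ge m_0$. Lemma 2 bounds the expected number of kept samples by $m$.

Let $h\in\Sigma$. On a unit interval $I$ we have $\sup_I|h|^2\le\int_I(|h|^2+2|hh'|)$. Also $\|h'\|_2\le\pi$. So the integral of $|h|^2$ over the last $\theta$ units of all frames is at most $(1+2\pi)\theta N$. By Lemma 2, $m^{-1}\int g|h|^2=1+O(\theta)$. Lemma 3 and Markov's inequality now give, with probability at least $0.95$,
$$\frac1m\sum_i|h(\sigma_i)|^2=1+O(\theta)\quad\text{for all }h\in\Sigma, \tag{5}$$
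where the sum runs over kept samples.

For any signal $h$, Taylor's formula and $|t_i-\sigma_i|\le\theta$ give
$$\Big(\sum_i|h(t_i)-h(\sigma_i)|^2\Big)^{1/2}\le\sum_{p\ge1}\frac{\theta^p}{p!}\Big(\sum_i|h^{(p)}(\sigma_i)|^2\Big)^{1/2}. \tag{6}$$
Differentiation preserves sparsity, and $\|h^{(p)}\|_2\le\pi^p\|h\|_2$. Hence (5) and (6) imply (3) when $\theta$ is small.

Write $y=B[X]_s+e$. Apply (6) to the signal with coefficients $X-[X]_s$. Using $g\le\mu$ and Minkowski's inequality,
$$(\mathbb E\|e\|_2^2)^{1/2}\le\exp(\pi\theta)\,\|X-[X]_s\|_2+\eta .$$
With probability at least $0.95$, $\|e\|_2$ is at most $\sqrt{20}$ times this bound.

The rest is the usual thresholding argument. Let $Z$ be the vector thresholded at step $n+1$, and let $\Omega$ be the union of the supports of $X^{(n+1)}$ and $[X]_s$. Because $X^{(n+1)}$ is a best $s$-term approximation to $Z$,
$$\|X^{(n+1)}-[X]_s\|_2\le2\|(Z-[X]_s)_\Omega\|_2 .$$
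Moreover $Z-[X]_s=(I-B^*B)(X^{(n)}-[X]_s)+B^*e$. By (3),
$$\|X^{(n+1)}-[X]_s\|_2\le\tfrac12\|X^{(n)}-[X]_s\|_2+\sqrt5\,\|e\|_2 .$$
Iterating proves (4). ∎

### 3.4. ALGORITHM 2: Finitely many slopes

A digitally controlled ramp generator offers only finitely many slopes. We consider
$$V_k=\{a/k,\,2a/k,\,\dots,\,a\}.$$

Let $F_k(n)$ be the least size of a set of integers containing a $k$-term progression of each difference $1,\dots,n$. This function is nondecreasing. It is also submultiplicative, as sets of the form $A+nA'$ show. So the limit
$$\gamma_k=\lim_{n\to\infty}\frac{\log F_k(n)}{\log n}\in[0,1]$$
exists. The arithmetic Kakeya conjecture of Katz and Tao is equivalent to $\gamma_k\to1$ [11, Theorem 1.1].

Let $F'_k(n)$ be the corresponding minimum when any $n$ distinct differences are allowed. Green and Ruzsa prove that $F_k(n)\le Ck^3(\log n)F'_k(n)$ for $n\ge2$ [11, Proposition 2.1]. Hence, for each $\delta>0$,
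$$F'_k(n)\ge c_{k,\delta}\,n^{\gamma_k-\delta}\qquad(n\ge1). \tag{7}$$

Let $T\ge2$, $n=\lceil2T\rceil$ and $\omega=1/(kn)$. In each frame, independently, draw integers $j\in[1,k]$ and $b\in[-2kn,kn]$ uniformly. With time measured from the start of the frame, use the line
$$r(t)=\omega b+(ja/k)\,t .$$
There are $n_0\le4k^2n$ such lines. Unlike Algorithm 1, the following decoder reads all of $Y$ and searches exhaustively.

> **INPUT:** $N$, $s$, $r$ and $Y$.
>
> **OUTPUT:** an $s$-sparse signal $\tilde x$.
>
> $\mathcal V=\{t:|Y(t)|<a\}$, on which $z=r+Y$
>
> Return an $s$-sparse $\tilde x$ that minimizes $\sup_{\mathcal V}|\tilde x-z|$

**Theorem 4.** *Fix $k\ge1$ and $\delta>0$. If $K\le N/2$ and $K\ge C_{k,\delta}\,m_0T^{1-\gamma_k+\delta}$, this converter is $(s,3)$-stable. For $k=1$ we have $\gamma_1=0$, and one may take $\delta=0$.*

*Proof:* We find a uniformly distributed set of times inside $\mathcal V$. The construction is used only in the analysis.

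Fix a frame and put $\Delta=T/n\le1/2$, so that $\omega=a\Delta/k$. Draw $u$ uniformly from $(0,\Delta]$. For $1\le i\le n$, set $\tau_i=i\Delta-u$ and let $c_i$ be the integer nearest to $z(\tau_i)/\omega$. Join $i$ to the $k$ lines with parameters $(j,b)=(j,\,c_i-ji)$. Each of these satisfies
$$|z(\tau_i)-r(\tau_i)|\le\omega/2+a\Delta<a,$$
so drawing it puts $\tau_i$ in $\mathcal V$.

For a nonempty set $S$ of indices, the offsets of the neighbouring lines contain $k$-term progressions with $|S|$ distinct differences. By (7), $S$ has at least $|S|/R$ neighbours, where $R=\lceil n^{1-\gamma_k+\delta}/c_{k,\delta}\rceil$. For $k=1$ we may take $R=n$. Apply Hall's theorem to $R$ copies of each line. It assigns to every index a neighbouring line, with at most $R$ indices per line.

When a line is drawn, mark at most one of its assigned indices, choosing each with probability $1/R$. Every index is then marked with probability exactly $1/(Rn_0)$, for every $u$. So the marked time has constant density on the frame. Frames are independent, and the expected number of marks is
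$$m'=\frac{Kn}{Rn_0}\ge\frac{K}{4k^2R}\ge m_0 .$$

By Lemma 3, with probability at least $0.9$, the sum of $|h|^2$ over the marks lies in $[3m'/4,\,5m'/4]$ for all $h\in\Sigma$. Taking $h=1$ bounds the number of marks by $5m'/4$. Therefore $\sup_{\mathcal V}|h|\ge\sqrt{3/5}$ for all $h\in\Sigma$. Minimality gives $|\tilde x-x|\le2\eta$ on $\mathcal V$, and so $\|\tilde x-x\|_2\le3\eta$. ∎

## 4. RESULTS AND DISCUSSION

We now compare these designs with all converters of a given speed. The bounds hold for any decoder.

**Theorem 5.** *Fix $0<\epsilon<1/2$, $\kappa\ge1$ and an integer $q\ge1$. Let $N$ be sufficiently large and $N^\epsilon\le s\le N^{1-\epsilon}$. With $c=c(\epsilon,\kappa)>0$, every $(s,\kappa)$-stable converter of speed $K$ satisfies:*

*(a) $K\ge cs\log^2N$;*

*(b) $K\ge c\sqrt{sN\log N}$, if it uses one slope;*

*(c) $K\ge c\sqrt{sN}/\log N$, if it is a first-crossing converter;*

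*(d) $K\ge sN^{\epsilon/(8q)}$, if it uses a set of $q$ slopes.*

By Theorem 4 and (2), part (b) is sharp within a factor $O(\log s)$.

**Theorem 6.** *Fix $k\ge1$, $\kappa\ge3$ and $1/2\le\alpha<1$, and let $s=\lfloor N^\alpha\rfloor$. As $N\to\infty$, the least speed of an $(s,\kappa)$-stable converter that uses the slopes $V_k$ is*
$$s\,(N/s)^{\beta_k+o(1)},\qquad\beta_k=\frac{1-\gamma_k}{2-\gamma_k}.$$
*In particular, $\beta_k\to0$ if and only if the arithmetic Kakeya conjecture holds.*

For example, $\gamma_2=1/2$, so two equally spaced slopes need speed $s^{2/3}N^{1/3+o(1)}$.

**Masking.** Work under the hypotheses of Theorem 5, and put $\ell=\log N$. Divide the window into $J$ *blocks* of length $P=N/J$, and each block into $n$ *cells* of length $\Delta=P/n$. The *core* of a cell consists of its points at distance at least $\Delta/\ell$ from both ends. We shall always have
$$J\ge4K,\qquad G:=\lfloor J/(s\ell)\rfloor\ge16,\qquad n\ell^3\le\min(s,P). \tag{8}$$
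Then $\Delta\ge1$ and $aP\le1/4$. Each block meets at most two *pieces* of the reference, a piece being the part between consecutive breakpoints.

A *mask* is a random real signal $x_0$, independent of the converter, with at most $s/2$ terms and $|x_0|\le1/2$. A continuous input $z$ is *compatible* with it if $|z-x_0|\le a$ everywhere and $z=x_0$ off the cores. Let $H$ be a set of blocks determined by the mask and the converter's randomness. Call $H$ *sufficient* if compatible inputs that agree on $H$ produce the same estimate.

The next lemma follows the usual information-theoretic scheme for sparse recovery lower bounds, as in [14].

**Lemma 7.** *Under (8), if the converter is $(s,\kappa)$-stable and $H$ is sufficient, then $\mathbb E|H|\ge c_\kappa s\log G$.*

*Proof:* Put $s'=\lfloor s/8\rfloor$ and $A=20\kappa$. For $1\le j\le s'$, choose $f_j$ independently and uniformly from the group $\{(j-1)G+1,\dots,jG\}$. With independent random signs, set
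$$u(t)=A\sqrt{2/s'}\sum_j\pm\cos(2\pi f_jt/N),\qquad W(t)=\sin(2\pi t/\Delta).$$
Let $\eta_0=a/(A\sqrt{2s'}+1)$ and $x=x_0+\eta_0Wu$. The product $Wu$ has $4s'$ terms, at the frequencies $\pm nJ\pm f_j$. Since $f_j\le J/(8\ell)$, condition (8) shows that $x$ is an $s$-sparse signal. Also $|x|\le1$.

Let $Q_i$ be the integer nearest to $u$ at the left end of block $i$. On that block, define
$$z=x_0+\eta_0\widetilde WQ_i,\qquad \widetilde W=\operatorname{sgn}(W)\,(|W|-2\pi/\ell)_+ .$$
As $\widetilde W$ vanishes off the cores, $z$ is continuous and compatible.

Hoeffding's inequality at integer times, followed by Bernstein's inequality for $u'$, gives $\|u\|_\infty\le4A\sqrt\ell$ with probability $1-o(1)$. On this event, Bernstein's inequality also shows that $u$ varies by at most $\pi A/\sqrt\ell\le1/2$ on a block. Therefore
$$|z-x|\le\eta_0\big(1+8\pi A/\sqrt\ell\big)\le2\eta_0 .$$
Stability now gives $\|\tilde x-x\|_2\le2\kappa\eta_0$ with probability at least $0.6$.

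Estimate $f_j$ by the element $f$ of group $j$ for which $\tilde x-x_0$ has the largest coefficient at $nJ+f$. For $x-x_0$, that coefficient has squared modulus $\eta_0^2A^2/(8s')$ when $f=f_j$, and is zero otherwise. Each wrong estimate thus contributes at least $\eta_0^2A^2/(16s')$ to $\|\tilde x-x\|_2^2$. On the event above, at most $0.16s'$ estimates are wrong. So at least $s'/2$ are right in expectation.

By Fano's inequality and the independence of the $f_j$, the mutual information between $(f_j)$ and $(\tilde x,x_0)$ is at least
$$s'\big(\tfrac12\log G-\log2\big)\ge\tfrac14s'\log G .$$

For an upper bound, condition on the mask and the converter's randomness. These are independent of $u$, and they determine $H$. The estimate is then a function of $(Q_i)_{i\in H}$. Each $Q_i$ is an integer variable with second moment $O(A^2)$, so its entropy is $O_\kappa(1)$. The mutual information is therefore $O_\kappa(\mathbb E|H|)$. ∎

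**Sparse masks from patterns.** Put $d=\lceil2\ell\rceil$, and for a positive integer $M$ define
$$\Phi_M(y)=\Big(\frac{\sin\pi My}{M\sin\pi y}\Big)^{2d}.$$
This is an even trigonometric polynomial of degree less than $dM$, with $0\le\Phi_M\le1=\Phi_M(0)$. Its mean dominates each of its coefficients, so the mean is at least $1/(2dM)$. At distance at least $1/M$ from the integers, $\Phi_M\le4^{-d}\le N^{-2}$.

A *pattern* is a random $P$-periodic function $\varphi$, independent of the converter, that is affine on each cell and satisfies $|\varphi|\le1/2$. Take $M=\lceil n\ell\rceil$ and
$$x_0(t)=\int_0^1\varphi(t-Py)\Phi_M(y)\,dy\Big/\int_0^1\Phi_M .$$
By (8), $2dM\le\min(s/2,P)$, so $x_0$ is a mask. Symmetric averaging reproduces affine functions. Hence on the cores,
$$|x_0-\varphi|\le2dMN^{-2}\le a .$$

Say that a block is *hit* if $|\varphi-r|\le3a$ somewhere in it. On the cores of any other block, all compatible inputs give the same saturated value of $Y$. Off the cores they coincide. **So the hit blocks form a sufficient set**, and it remains to find patterns that are rarely hit. In what follows we condition on the converter's randomness, and $U$ is uniform on $[-1/4,1/4]$.

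**Arbitrary references: proof of Theorem 5(a).** We may assume $K\le sN^{\epsilon/4}$. Take $J=\lceil sN^{\epsilon/2}\rceil$ and $n=\lfloor N^{\epsilon/8}\rfloor$. Then (8) holds, with $G\ge N^{\epsilon/3}$.

We use the Cauchy rabbit of [8, 9]. Put $\rho=a\Delta\ge a$. Let $\varphi_1,\dots,\varphi_{2n}$ be a walk on $\mathbb R/\mathbb Z$, identified with $[-1/2,1/2)$. It has a uniform start and independent Cauchy increments of scale $\rho$. The pattern equals $\varphi_j$ on cell $j$, for $j\le n$.

Fix a block and a piece of the reference meeting it. Extend the piece to an $a$-Lipschitz function on $\mathbb R$. Let $r_j$ be its value at time $(j-1)\Delta$ after the start of the block. Call $j$ a *meeting* if $\varphi_j$ and $r_j$ are within $4\rho$ modulo one. A hit by this piece implies a meeting with $j\le n$. The expected number of meetings with $j\le2n$ is $16n\rho=16aP$.

Suppose the first meeting occurs at $j\le n$, and condition on the walk up to that time. For $1\le i\le n$, we have $|r_{j+i}-r_j|\le i\rho$. So a meeting at $j+i$ occurs if a Cauchy variable of scale $i\rho$ falls in a certain interval of length $8\rho$ inside $[-9i\rho,9i\rho]$. This has probability at least
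$$\frac{8}{82\pi i}\ge\frac1{33i}.$$
The conditional expected number of meetings is thus at least $(\log n)/33$. It follows that the piece hits with probability $O(aP/\log n)$.

Summing over blocks and pieces, and using $JaP=K$, gives $\mathbb E|H|=O(K/\log n)$. Lemma 7 yields $K\ge c_\kappa s\log G\log n$, after adjusting the constant. ∎

**One slope: proof of Theorem 5(b).** We may assume $K\le N^{1-\epsilon/4}$. Take $J=4K$ and $n=1$. By part (a), condition (8) holds.

If the slope is $v$, use the sawtooth $\varphi(t)=U+vt$ on $[0,P)$. It runs parallel to every ramp, so a piece hits a given block with probability at most $12a$. Hence
$$\mathbb E|H|\le24aJ=96K^2/N .$$
Lemma 7 gives $K^2\ge c\,sN\log G$. In particular $K^2\ge c\,sN$, which implies $G\ge N^{\epsilon/3}$. Substituting this back proves the claim. ∎

**First crossings: proof of Theorem 5(c).** Again assume $K\le N^{1-\epsilon/4}$. Take $J=\lfloor N/\ell^3\rfloor$ and $n=1$. Then (8) holds, $aP=o(1)$ and $G\ge N^{\epsilon/2}$. With $M=\lceil2\ell\rceil$, use the mask
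$$x_0(t)=U+\tfrac14\Phi_M\Big(\frac tP-\frac1{2\ell}\Big)-\tfrac14\Phi_M\Big(\frac tP+\frac1{2\ell}\Big).$$
It is within $a$ of $U$ on the cores. Between consecutive cores it goes both below $U-1/5$ and above $U+1/5$.

Let $H$ consist of the blocks with both of the following properties:

1. $|r-U|\le3a$ somewhere in the block.
2. The block or its predecessor contains an arming time or a breakpoint.

Take two compatible inputs that agree on $H$. The signs of $z-r$ can differ only on cores of blocks that have property 1 but not property 2. Any scan that reaches such a block was armed before its predecessor began. On these two blocks $r$ stays within $3a+2aP<1/5$ of $U$. The sign therefore changes before the core, and the scan has ended by then. So $H$ is sufficient.

At most $6K$ blocks have property 2, and they do not depend on $U$. Each has property 1 with probability $O(aP)$. Hence $\mathbb E|H|=O(K^2\ell^3/N)$, and Lemma 7 completes the proof. ∎

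**Any finite set of slopes: proof of Theorem 5(d).** Make the same assumption on $K$ and the same choice of $J$ as in (a). Let the slopes be $v_1,\dots,v_q$. Put $p=\lfloor N^{\epsilon/(8q)}\rfloor$ and $n=p^q$.

We use a digit construction of the kind familiar from Besicovitch sets. On the cell with index $\sum_je_jp^{j-1}$, where $0\le e_j<p$, set
$$\varphi=U+\Delta\sum_jv_je_jp^{j-1}.$$
At the left ends of cells, $\varphi(t)-v_it$ does not depend on the digit $e_i$. Its range on a block is therefore covered by $n/p$ intervals of length $a\Delta$. A piece of slope $v_i$ hits with probability at most
$$2(n/p)(a\Delta+6a)\le14aP/p .$$
So $\mathbb E|H|\le28K/p$. Lemma 7 gives $K\ge csp\ell$, which exceeds the stated bound for large $N$. ∎

**Equally spaced slopes: proof of Theorem 6.** The equation $K=s(N/K)^{1-\gamma_k}$ has the solution $K=s(N/s)^{\beta_k}$. The upper bound therefore follows from Theorem 4 and (2), on letting $\delta\to0$.

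For the lower bound we may assume $K\le N^{(3+\alpha)/4}$, since $\beta_k\le1/2$. Theorem 5(a) gives $K\ge cs\ell^2$. As $\alpha\ge1/2$, it follows that $T\le s$. Take $J=4K$ and
$$n=\lfloor P/\ell^3\rfloor=T^{1-o(1)},$$
so that (8) holds.

By the definition of $F_k$, there are integers $c_1,\dots,c_n$ such that the numbers $c_i-ji$, for $1\le i\le n$ and $1\le j\le k$, take at most $F_k(n)$ values. Reduce each $c_i$ modulo $n$ into $[0,n)$. These numbers keep their residues and now lie in $[-kn,n)$, so they take at most $(k+1)F_k(n)$ values.

On cell $i$, set $\varphi=U+c_ia\Delta/k$. With $t$ measured from the start of the block,
$$\varphi(t)-\frac{ja}{k}\,t\ \in\ U+\frac{a\Delta}{k}(c_i-ji)+[0,a\Delta].$$
A piece with slope in $V_k$ therefore hits with probability at most $14a\Delta(k+1)F_k(n)$. Hence
$$\mathbb E|H|\le28(k+1)K\,F_k(n)/n .$$
Lemma 7 gives $K\ge sT^{1-\gamma_k-o(1)}$, which is the required bound. Finally, $\beta_k\to0$ exactly when $\gamma_k\to1$. ∎

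**What remains open.** In the range of Theorem 5, the optimal speed for a large constant noise gain lies between $cs\log^2N$ and $Cs\log^4N$. We have not closed this gap. The ratio of the two bounds is $O(m_0/(s\log N))$, so it comes entirely from the RIP problem for ordinary random samples. For samples on a grid, one logarithm in (2) was recently removed in [15], which we have not used. Our lower bounds do not cover references steered by feedback.

## 5. CONCLUSION

For signals with on-grid frequencies, a PPM converter can keep both its conversion rate and its ramp slope within logarithmic factors of the information rate. A random slope and a dwell-time trigger give each fixed input a restricted isometry with probability $0.9$, so the thresholding iteration of [1] applies without a random signal model. At polynomial sparsity and without feedback, a fixed slope or a first-crossing rule forces a speed of at least about $\sqrt{sN}$. For $s\ge\sqrt N$, the gain from finitely many equally spaced slopes is determined by the arithmetic Kakeya exponents.

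These are asymptotic results with unoptimized constants. The comparators must still respond at the signal bandwidth, and the timing circuit must still resolve a fraction of a Nyquist period.
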